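\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}
\begin{document}

\title{Differentially Private Distributed Nonconvex Optimization with Quantized Communication: Optimal Rates over All Protocols, Already for Two Nodes in Logarithmic Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how accurately $n$ nodes, each holding $D$ samples, can solve a smooth nonconvex empirical risk problem in $\R^r$ when everything they transmit must be private. Chen, Wang and Zhang showed that quantization, finite cumulative privacy budgets and mean square convergence are compatible as the sample-size grows. We determine the optimal rates under $\rho$-zero-concentrated differential privacy. Let $\nu=r/(nD^2\rho)$. Without assuming bounded gradients, we give a quantized algorithm whose mean square gradient norm is $O(\nu^{2/3})$. Under the Polyak-{\L}ojasiewicz condition with constant $\mu$ and condition number $\kappa$, it reaches an excess cost of $O((\nu+\kappa^2\nu^2)/\mu)$ at a geometric rate. Our main result is a pair of matching lower bounds, tight up to universal constants under an explicit bound on the initial gap. They hold for every private protocol, however many rounds, bits and local computations it uses, as soon as $n\geq2$ and $r$ is at least a constant multiple of $\ln(nD)+n\rho$. The earlier lower bound for the gradient norm in the distributed model was of order $\nu$.
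\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{istributed} optimization lets several data holders train one model without pooling their records. In machine learning the cost functions are usually nonconvex, and their gradients need not be bounded. Two constraints then shape the design of an algorithm: a link carries only a limited number of bits, and the messages may disclose individual records.

The first constraint is usually met by quantization and the second by differential privacy. Several works treat them together. Random quantizers and compressors give $(0,\delta)$-differential privacy in \cite{wangbasar,xie}, and compression is combined with Gaussian noise for bounded gradients in \cite{soteria}. Our starting point is the work of Chen, Wang and Zhang \cite{chen}. Their quantized algorithm has finite cumulative privacy budgets and satisfies $\liminf_{T\to\infty}\E\|\nabla F(x_{i,T+1})\|^2=0$ without bounded gradients, provided that the sample-size grows with the number $T$ of iterations. Under the Polyak-{\L}ojasiewicz (PL) condition they obtain a rate $T^{-a}$ with $a<1/3$. A later gradient-tracking method \cite{chen2} converges exponentially, again with growing sample-sizes. These results do not identify the best accuracy that a dataset of given size allows.

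That question has been studied mainly without quantization. Let $n$ be the number of nodes, $D$ the number of samples per node, $r$ the dimension, and $\rho$ the total budget of zero-concentrated differential privacy (zCDP), which corresponds to $\rho\asymp\epsilon^2/\ln(1/\delta)$. Put
\begin{equation}\label{nu}
\nu=\frac{r}{nD^2\rho}.
\end{equation}
Perturbing gradient differences instead of gradients improves the accuracy of private gradient descent \cite{arora,tran,murata}; see \cite{fan} for a recent decentralized variant. Without a trusted server, this idea gives a mean square gradient norm of order $\nu^{2/3}$ in the work of Lowy, Ghafelebashi and Razaviyayn \cite{lowy}, whose lower bound is of order $\nu$. Under the PL condition, the upper bounds in \cite{lowy,menart} are of order $\kappa\nu/\mu$ up to logarithms, and the lower bounds are of order $\nu/\mu$. It is not evident which side of these gaps should move. Indeed, a trusted curator with unlimited computation can beat the exponent $2/3$ in low dimension \cite{luw}.

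This leads to the following question: what is the smallest error that any private distributed protocol can guarantee, and can it be reached with quantized messages and unbounded gradients? We answer it for zCDP. The contributions are as follows.
\begin{itemize}
\item The asymptotic guarantee of \cite{chen} is strengthened to the rate $O(\nu^{2/3})$ for any prescribed privacy budget. After the first iteration, the algorithm uses on average $O(\ln(2n))$ bits per coordinate, link and iteration (Theorems \ref{thm:priv}, \ref{thm:nc} and \ref{thm:bits}).
\item Under the PL condition, the excess cost is $O(\nu\min\{\kappa,1+\kappa^2\nu\}/\mu)$, with no logarithmic factor (Theorem \ref{thm:pl}). This decays as $D^{-2}$, whereas the guarantee of \cite{chen} decays more slowly than $D^{-1/2}$. For large $D$ it also removes the factor $\kappa$ from \cite{lowy,menart}.
\item Both rates are optimal among all zCDP protocols (Theorem \ref{thm:low}). No oracle model is imposed: each node knows its entire cost function, may compute without limit, and may exchange any number of messages. Two nodes and a dimension logarithmic in $D$ suffice. Hence, in logarithmic dimension, the absence of a trusted curator changes the optimal rate from about $D^{-2}$ to about $D^{-4/3}$.
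\end{itemize}

Section \ref{sec:pre} states the problem. Section \ref{sec:main} contains the algorithm, its privacy and convergence analysis, the lower bounds and the complexity. Section \ref{sec:con} concludes, and the longer proofs are in the appendices.

\emph{Notation:} $\|\cdot\|$ is the Euclidean norm, $a_+=\max\{a,0\}$ and $[W]=\{1,\dots,W\}$. $\KL$, $\mathrm{D}_\alpha$ and $I(\cdot\,;\cdot)$ denote the Kullback-Leibler divergence, the R\'enyi divergence of order $\alpha$ and the mutual information, in nats. $K$ and $c$ are positive universal constants that may change from line to line. We write $a\asymp b$ if $cb\leq a\leq Kb$, and $\tilde O$ hides logarithmic factors.

\section{Preliminaries and problem formulation}\label{sec:pre}
\subsection{Graph theory}
The nodes $\mathcal V=\{1,\dots,n\}$ communicate over the edges of an undirected graph $\mathcal G$.
\begin{assumption}\label{as:graph}
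$\mathcal G$ is connected.
\end{assumption}
We fix a spanning tree of shortest paths rooted at Node 1. Integer vectors held by the nodes can be summed exactly by passing partial sums to the root and returning the total. Each tree edge then carries one vector in each direction.

\subsection{Distributed optimization}
Node $i$ holds a dataset $\cD_i=(\xi_{i,1},\dots,\xi_{i,D})$ from a sample space $\Xi_i$, and $\cD=(\cD_1,\dots,\cD_n)$. As in \cite{chen}, the problem is
\begin{equation}\label{erm}
\min_{x\in\R^r}F(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\frac1D\sum_{l=1}^D\ell_i(x,\xi_{i,l}).
\end{equation}
Let $F^*=\inf F$, and let $x_0$ be a public initial point.
\begin{assumption}\label{as:cost}
There are known constants $L,B>0$ such that (i) $\nabla\ell_i(\cdot,\xi)$ is $L$-Lipschitz for all $i\in\mathcal V$ and $\xi\in\Xi_i$; (ii) $F(x_0)-F^*\leq B$.
\end{assumption}
\begin{remark}
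Part (i) is also assumed in \cite{chen}. Neither the gradients nor the differences $\nabla f_i-\nabla f_j$ need be bounded. Part (ii) is used for accuracy only. Privacy is required for all datasets.
\end{remark}

\subsection{Quantized communication}
We use the probabilistic quantizer of \cite{chen} with step $\Delta>0$. It can be written as $Q(a)=\Delta\lfloor a/\Delta+\vartheta\rfloor$, where $\vartheta$ is uniform on $[0,1)$ and is drawn anew for each coordinate and each use. Thus $\E Q(a)=a$ and $\E(Q(a)-a)^2\leq\Delta^2/4$.

The lower bounds concern all forms of digital communication.
\begin{definition}\label{def:prot}
(Protocol) In a protocol the nodes send bits one at a time, and every node sees every bit. The bits sent so far determine who speaks next and whether to stop. Each bit is a function of the earlier bits, the speaker's dataset and the speaker's own randomness, which is independent across nodes. The protocol stops almost surely, and the resulting string $\Pi$ is its \emph{transcript}. Node 1 then computes an estimate $\hat x$ from $\Pi$, its dataset and its randomness.
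\end{definition}
\begin{remark}
Every algorithm that exchanges quantized messages over a graph can be run as such a protocol. The estimate $\hat x$ need not be private, so it may be an unpublished local state as in \cite{chen}.
\end{remark}

\subsection{Differential privacy}
The adversary may read all links. We keep the adjacency relation of \cite{chen}.
\begin{definition}
(Adjacency relation) Fix $C>0$. Two datasets are adjacent if they differ in one sample of one node $i$, and the two versions $\xi,\xi'$ of that sample satisfy $\|\nabla\ell_i(x,\xi)-\nabla\ell_i(x,\xi')\|\leq C$ for all $x$.
\end{definition}
\begin{definition}
(zCDP \cite{bun}) A mechanism $\mathcal M$ is $\rho$-zCDP if $\mathrm D_\alpha(\mathcal M(\cD)\|\mathcal M(\cD'))\leq\alpha\rho$ for all $\alpha>1$ and all adjacent $\cD,\cD'$. A protocol is $\rho$-zCDP if its transcript is.
\end{definition}
\begin{lemma}\label{lem:zcdp}
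(\cite{bun}) (i) Adding $N(0,\sigma^2I_r)$ to a query of Euclidean sensitivity $s$ is $s^2/(2\sigma^2)$-zCDP. (ii) Budgets add under adaptive composition and are preserved by post-processing. (iii) $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-differential privacy for all $\delta\in(0,1)$, and $(\epsilon,0)$-differential privacy implies $\epsilon^2/2$-zCDP. (iv) If $\cD$ and $\cD'$ are joined by $m$ adjacency steps, then a $\rho$-zCDP mechanism satisfies $\KL(\mathcal M(\cD)\|\mathcal M(\cD'))\leq m^2\rho$.
\end{lemma}

\section{Main result}\label{sec:main}
\subsection{The proposed algorithm}
The iterations are grouped into consecutive epochs. Epoch $e$ has $H_e$ iterations and receives a share $p_e>0$ of the privacy budget, where $\sum_ep_e\leq1$. Let $T=\sum_eH_e$.

\begin{algorithm}[H]
\caption{Private recursive gradient method with quantized increments}\label{alg}
\begin{algorithmic}[1]
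\Statex \textbf{Initialization:} $x_0$, $\rho$, $\Delta$, the schedule $(H_e,p_e)$, and $z_{i,-1}=g_{-1}=0$.
\Statex \textbf{for} $k=0,\dots,T-1$, with $e$ the epoch containing $k$, \textbf{do}
\State Node $i$ draws $d_{i,k}\sim N(0,\sigma_k^2I_r)$ and updates its gradient estimate. If $k$ is the first iteration of the epoch, then
\[v_{i,k}=\nabla f_i(x_k)+d_{i,k},\qquad\sigma_k^2=\frac{C^2}{D^2\rho p_e}.\]
Otherwise,
\[v_{i,k}=v_{i,k-1}+\nabla f_i(x_k)-\nabla f_i(x_{k-1})+d_{i,k},\qquad\sigma_k^2=\frac{H_e\|g_{k-1}\|^2}{D^2\rho p_e}.\]
\State Node $i$ computes $z_{i,k}=Q(v_{i,k})$. The integer vectors $(z_{i,k}-z_{i,k-1})/\Delta$ are summed over the tree.
\State From this sum and $g_{k-1}$, every node recovers $g_k=\frac1n\sum_iz_{i,k}$ and sets $x_{k+1}=x_k-g_k/(2L)$.
\Statex \textbf{end for}
\end{algorithmic}
\end{algorithm}

\begin{remark}
The recursion in Step 1 is the SPIDER estimator \cite{fang}, in the private form used in \cite{arora,murata,lowy}. Transmitting quantized innovations is a standard device in consensus with limited data rate \cite{lifu}. Since the recursion runs on the unquantized $v_{i,k}$, quantization errors do not accumulate. Unlike the method of \cite{chen}, Algorithm \ref{alg} uses full local gradients and a spanning tree.
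\end{remark}

\subsection{Privacy analysis}
\begin{theorem}\label{thm:priv}
Under Assumptions \ref{as:graph} and \ref{as:cost}(i), Algorithm \ref{alg} is $\rho$-zCDP for every schedule and every $T$. In particular, it is $(\epsilon,\delta)$-differentially private for prescribed $\epsilon>0$ and $\delta\in(0,1)$ if $\rho=\epsilon^2/(4\ln(1/\delta)+4\epsilon)$.
\end{theorem}
\textbf{Proof.} Let the datasets differ at Node $i$, and suppose that even the vectors $v_{j,k}$ and $z_{j,k}$ of all nodes are published. Given the publications before iteration $k$, the points $x_0,\dots,x_k$ are fixed, and only $v_{i,k}$ depends directly on the changed sample.

At the first iteration of epoch $e$ the sensitivity is $C/D$, so the cost is $\rho p_e/2$ by Lemma \ref{lem:zcdp}(i). At each later iteration the sensitivity is at most $2L\|x_k-x_{k-1}\|/D=\|g_{k-1}\|/D$, so the cost is at most $\rho p_e/(2H_e)$. It is zero if $g_{k-1}=0$. By Lemma \ref{lem:zcdp}(ii), the total is at most $\rho\sum_ep_e\leq\rho$. The last claim follows from Lemma \ref{lem:zcdp}(iii). \hfill$\blacksquare$

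\begin{remark}
The proof is unchanged if the data and randomness of all other nodes are disclosed. Thus Node $i$ is protected against eavesdroppers and against any coalition of semi-honest nodes.
\end{remark}

\subsection{Convergence analysis}
\emph{1) Mean square convergence}

Define $\eta=(LBC\nu)^{2/3}+C^2\nu$, with $\nu$ as in \eqref{nu}.
\begin{theorem}\label{thm:nc}
Let Assumptions \ref{as:graph} and \ref{as:cost} hold. Run Algorithm \ref{alg} with $\Delta^2=4n\eta/r$ and $E$ epochs of length $H$ and share $1/E$, where
\[E=\big\lceil(LB/C^2)^{2/3}\nu^{-1/3}\big\rceil,\qquad H=\max\big\{1,\lfloor(4\nu E)^{-1/2}\rfloor\big\}.\]
If $\hat x$ is drawn uniformly from $x_0,\dots,x_{T-1}$, then $\E\|\nabla F(\hat x)\|^2\leq18\eta$.
\end{theorem}
\textbf{Proof.} See Appendix \ref{app:nc}. \hfill$\blacksquare$

\medskip
\emph{2) Convergence rate under the Polyak-{\L}ojasiewicz condition}
\begin{assumption}\label{as:pl}
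There is a known $\mu\in(0,L]$ such that $2\mu(F(x)-F^*)\leq\|\nabla F(x)\|^2$ for all $x$. We write $\kappa=L/\mu$.
\end{assumption}
\begin{theorem}\label{thm:pl}
Let Assumptions \ref{as:graph}--\ref{as:pl} hold, and let $M\geq1$ be an integer. For $a=M-1,\dots,0$, in this order, run a stage of $E_a$ epochs of length $H_a$ and share $w_a/E_a$, where
\[w_a=\frac1{(a+1)(a+2)},\qquad H_a=\max\Big\{1,\Big\lfloor\min\Big\{\kappa,\frac{w_a}{8\kappa\nu}\Big\}\Big\rfloor\Big\},\qquad E_a=\lceil\kappa/H_a\rceil.\]
Then $\kappa M\leq T\leq2\kappa M$ and
\[\E F(x_T)-F^*\leq e^{-T/(2\kappa)}B+\frac{KC^2\nu}{\mu}\min\{\kappa,1+\kappa^2\nu\}+\frac{r\Delta^2}{8n\mu}.\]
The last term is absorbed by the second one if $\Delta^2\leq nC^2\nu/r$.
\end{theorem}
\textbf{Proof.} See Appendix \ref{app:pl}. \hfill$\blacksquare$

\begin{remark}
In the notation of \cite[Cor. 2]{chen}, the sample-size is of order $T^s$, and the stated conditions force $s>v-w_+$. The exponent of $T^{-1}$ in that rate is $\min\{2(v-w_+)-1,2u-v-1\}$. Since $u<1$, this is less than $(v-w_+)/2<s/2$. The sample-size cannot exceed $D$, so that guarantee decays more slowly than $D^{-1/2}$. With the other parameters fixed, Theorem \ref{thm:pl} gives $D^{-2}$, and Theorem \ref{thm:nc} gives $D^{-4/3}$ without the PL condition.
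\end{remark}

\subsection{Trade-off between privacy and utility}
We now show that no protocol improves on these rates.
\begin{theorem}\label{thm:low}
There are universal constants $K_0,c_0>0$ with the following property. Let $L,B,C>0$, and suppose that
\begin{equation}\label{range}
n\geq2,\qquad\rho\leq1,\qquad\nu\leq1,\qquad LB\leq C^2,\qquad r\geq K_0\big(\ln(nD)+n\rho\big).
\end{equation}
For each of the two claims below there are finite sample spaces and cost functions $\ell_i$, satisfying Assumption \ref{as:cost}(i), for which every replacement of one sample is an adjacency and the claim holds.

(i) Given $\mu\in(0,L]$, every $\rho$-zCDP protocol has a dataset satisfying Assumptions \ref{as:cost}(ii) and \ref{as:pl} on which
\begin{equation}\label{lowpl}
\E F(\hat x)-F^*\geq c_0\min\Big\{B,\ \frac{C^2}{\mu}\big(\nu+\kappa^2\nu^2\big)\Big\}.
\end{equation}

(ii) Every $\rho$-zCDP protocol has a dataset satisfying Assumption \ref{as:cost}(ii) on which
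\begin{equation}\label{lownc}
\E\|\nabla F(\hat x)\|^2\geq c_0\min\big\{LB,\ (LBC\nu)^{2/3}+C^2\nu\big\}.
\end{equation}
\end{theorem}
\textbf{Proof.} See Appendix \ref{app:low}. \hfill$\blacksquare$

\begin{corollary}\label{cor}
Under \eqref{range}, on every connected graph, the right-hand sides of \eqref{lowpl} and \eqref{lownc} are the minimax errors of $\rho$-zCDP protocols up to universal constants.
\end{corollary}
\textbf{Proof.} Apply Theorems \ref{thm:priv}--\ref{thm:pl}, or output $x_0$, which satisfies $F(x_0)-F^*\leq B$ and $\|\nabla F(x_0)\|^2\leq2LB$. \hfill$\blacksquare$

\begin{remark}
The hard function has a long valley that follows a hidden path with $N$ vertices. The valley has steep walls, which all samples must carry. Their position is the only common element of two large sets held by different nodes, and finding it directly would disclose far too much. Gentle slopes lead from one vertex to the next, and only $m$ samples per node carry them. We prove that a successful transcript holds $\Omega(Nr)$ nats about the slopes even when the walls are given. Privacy allows only $n\rho m^2$ nats.

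Hidden paths and chain functions are classical in query lower bounds \cite{vavasis,carmon}, and paths with forward and backward pointers are used in \cite{hubacek}. Local search was studied in communication complexity in \cite{bdn}. Our discrete problem combines pointer chasing \cite{nw} with the disjointness of sparse sets \cite{bfs}. The link between two-party privacy and information is due to \cite{mcgregor}, and the replacement of a bit by noisy copies is adapted from \cite{bbcr}. To our knowledge, the separation of walls from slopes and the conditional information bound of Lemma \ref{lem:path} are new.
\end{remark}

\begin{remark}
The condition $n\geq2$ is necessary. Gradient descent shows that some point within distance $2B/a$ of $x_0$ has gradient norm at most $a$. A trusted curator can apply the exponential mechanism \cite{mt} to an $a/L$-net of this ball, with the score $-\|\nabla F(x)\|$ of sensitivity $C/(nD)$. This gives $\E\|\nabla F(\hat x)\|^2=\tilde O(C^2r^2/(n^2D^2\rho))$; see \cite{luw} for better dependence on $r$. For fixed $n,\rho$ and $r\asymp\ln D$, the curator achieves $\tilde O(D^{-2})$, while two nodes cannot beat $D^{-4/3}$.
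\end{remark}

\begin{remark}
If $LB>C^2$, Theorem \ref{thm:low} applies with $C^2/L$ in place of $B$. So the rate $\nu^{2/3}$ is optimal for all fixed $L,B,C$. By Lemma \ref{lem:zcdp}, the theorem covers all protocols with pure differential privacy and all compositions of Gaussian mechanisms with total budget $\rho$. We do not prove it for protocols that satisfy only $(\epsilon,\delta)$-differential privacy with $\delta>0$.
\end{remark}

\subsection{Oracle and communication complexity}
Integers are sent with a prefix code that uses at most $K\ln(2+j^2)$ bits for the integer $j$. Let $G=\max_i\|\nabla f_i(x_0)\|$. The algorithm need not know $G$.
\begin{theorem}\label{thm:bits}
In the setting of Theorem \ref{thm:nc}, each node evaluates $TD$ sample gradients, and the expected number of bits on each link is at most
\[Kr\big[T\ln(2n)+\ln(2+G^2/\eta)\big].\]
If $C^2\sqrt\nu\leq LB\leq C^2$, then $T\leq KLB/\eta$.
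\end{theorem}
\textbf{Proof.} One new local gradient is computed in each iteration. A message at iteration $k$ has the form $m_k=\Delta^{-1}\sum_{i\in\mathcal S}(z_{i,k}-z_{i,k-1})$ for a fixed $\mathcal S\subset\mathcal V$. With $e_k$ from Lemma \ref{lem:err}, for $k\geq1$ we have
\[\E\|m_k\|^2\leq3n^2\Delta^{-2}\big(\tfrac14\E\|g_{k-1}\|^2+ne_k+ne_{k-1}\big).\]
By \eqref{sume} and \eqref{sumg} in Appendix \ref{app:nc}, $\sum_k\E\|g_k\|^2\leq72\eta T$ and $\sum_ke_k\leq20\eta T$. Hence $\sum_{k\geq1}\E\|m_k\|^2\leq44n^2rT$. Since $e_0\leq2\eta$, we also have $\E\|m_0\|^2\leq r(nG^2/\eta+n^2)$. Jensen's inequality for the logarithm, over the randomness, the coordinates and the iterations, gives the bound on the bits.

In the stated range, $E\leq2(LB/C^2)^{2/3}\nu^{-1/3}\leq2/\nu$ and $\eta\leq2(LBC\nu)^{2/3}$. Therefore $T\leq E+\frac12\sqrt{E/\nu}\leq2\sqrt{E/\nu}\leq KLB/\eta$. \hfill$\blacksquare$

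\begin{remark}
In this range the optimal private accuracy is reached within the usual $O(LB/\eta)$ iteration bound of exact gradient descent. Under the PL condition, Theorem \ref{thm:pl} reaches any accuracy $\eta'$ above twice its last two terms with $O(D\kappa\ln(2+B/\eta'))$ sample gradients per node.
\end{remark}

\section{Conclusion}\label{sec:con}
We have determined the minimax error of distributed nonconvex empirical risk minimization under zCDP in the range \eqref{range}, with and without the PL condition. A quantized first-order method attains it without bounded gradients, and unlimited interaction and local computation do not improve it. Three questions remain open: the same lower bound for general $(\epsilon,\delta)$-differential privacy, the exact dependence on $B$ when $LB>C^2$, and the optimality of the bit count in Theorem \ref{thm:bits}.

\appendices
\section{Useful lemmas}
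\begin{lemma}\label{lem:err}
Let iteration $k$ of Algorithm \ref{alg} lie in epoch $e$, which starts at $k_e$, and define
\[e_k=\frac{C^2\nu}{p_e}+\frac{r\Delta^2}{4n}+\frac{\nu H_e}{p_e}\sum_{j=k_e}^{k-1}\E\|g_j\|^2.\]
Then $\E\|z_{i,k}-\nabla f_i(x_k)\|^2\leq ne_k$ for each $i$, and
\begin{equation}\label{descent}
4L\,\E\big[F(x_{k+1})-F(x_k)\big]\leq-\E\|\nabla F(x_k)\|^2-\tfrac12\E\|g_k\|^2+e_k.
\end{equation}
\end{lemma}
\textbf{Proof.} All second moments are finite by induction. The recursion telescopes to
\[z_{i,k}-\nabla f_i(x_k)=\sum_{j=k_e}^kd_{i,j}+(z_{i,k}-v_{i,k}).\]
Each summand has mean zero given everything drawn before it. The summands are therefore orthogonal, also across nodes. Adding their variances gives the first claim and $\E\|g_k-\nabla F(x_k)\|^2\leq e_k$. By smoothness,
\[4L\big[F(x_{k+1})-F(x_k)\big]\leq-2\langle\nabla F(x_k),g_k\rangle+\tfrac12\|g_k\|^2=-\|\nabla F(x_k)\|^2-\tfrac12\|g_k\|^2+\|g_k-\nabla F(x_k)\|^2,\]
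which proves \eqref{descent}. \hfill$\blacksquare$

In any protocol, the probability that the transcript begins with a string $\pi$ factors as
\begin{equation}\label{factor}
\p(\pi\mid\cD)=\prod_{i=1}^n\chi_i(\pi\mid\cD_i).
\end{equation}
Here $\chi_i$ is the probability, over the randomness of Node $i$, that each bit it would send along $\pi$ agrees with $\pi$. Let $\Pi_\cD$ denote the law of the transcript.
\begin{lemma}\label{lem:kl}
Suppose that every replacement of one sample is an adjacency. If $\cD$ and $\cD'$ differ in at most $m$ samples at each node, then a $\rho$-zCDP protocol satisfies $\KL(\Pi_\cD\|\Pi_{\cD'})\leq n\rho m^2$.
\end{lemma}
\textbf{Proof.} Let $\cD^{(i)}$ be $\cD$ with only $\cD_i$ replaced by $\cD_i'$. By \eqref{factor},
\[\KL(\Pi_\cD\|\Pi_{\cD'})=\sum_i\E_\cD\ln\frac{\chi_i(\Pi\mid\cD_i)}{\chi_i(\Pi\mid\cD_i')}=\sum_i\KL(\Pi_\cD\|\Pi_{\cD^{(i)}}).\]
Each term is at most $\rho m^2$ by Lemma \ref{lem:zcdp}(iv). \hfill$\blacksquare$

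\section{Proof of Theorem \ref{thm:nc}}\label{app:nc}
If $H=1$, the sum in $e_k$ is empty. Otherwise $\nu EH^2\leq1/4$. Moreover, $C^2\nu E\leq\eta$ and $r\Delta^2/(4n)=\eta$. In both cases,
\begin{equation}\label{sume}
\sum_{k<T}e_k\leq2\eta T+\tfrac14\sum_{k<T}\E\|g_k\|^2.
\end{equation}
Since $H\geq\frac14(\nu E)^{-1/2}$, we have $4LB/T\leq16LB\sqrt{\nu/E}\leq16\eta$. Summing \eqref{descent} and using \eqref{sume} gives
\begin{equation}\label{sumg}
\frac1T\sum_{k<T}\Big(\E\|\nabla F(x_k)\|^2+\tfrac14\E\|g_k\|^2\Big)\leq\frac{4LB}T+2\eta\leq18\eta.
\end{equation}
This proves the theorem. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:pl}}\label{app:pl}
The shares sum to $\sum_aw_a\leq1$. Since $H_a\leq\kappa$, each stage has length $E_aH_a\in[\kappa,2\kappa]$. Put $\theta_k=(1-\frac1{2\kappa})^{T-1-k}$. By \eqref{descent} and Assumption \ref{as:pl},
\begin{equation}\label{plsum}
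\E F(x_T)-F^*\leq e^{-T/(2\kappa)}B+\frac1{4L}\sum_{k<T}\theta_k\big(e_k-\tfrac12\E\|g_k\|^2\big).
\end{equation}
Within an epoch the weights $\theta_k$ differ by a factor of at most $2$, because $(1-\frac1{2\kappa})^{H_a}\geq\frac12$. If $H_a>1$, then $\nu H_a^2E_a/w_a\leq2\kappa\nu H_a/w_a\leq1/4$. Hence the last terms of the $e_k$ contribute at most $\frac12\sum_k\theta_k\E\|g_k\|^2$ to the sum in \eqref{plsum}, and they cancel.

Since $\sum_k\theta_k\leq2\kappa$, quantization contributes at most $r\Delta^2/(8n\mu)$.

It remains to bound the first terms. Stage $a$ is followed by at least $a\kappa$ iterations, so its weights sum to at most $2\kappa e^{-a/2}$. Also,
\[E_a\leq\frac{2\kappa}{H_a}\leq\min\Big\{2\kappa,\ 4+\frac{32\kappa^2\nu}{w_a}\Big\}\leq\frac{32}{w_a}\min\{\kappa,1+\kappa^2\nu\}.\]
The first terms thus contribute at most
\[\frac{16C^2\nu}\mu\min\{\kappa,1+\kappa^2\nu\}\sum_{a\geq0}e^{-a/2}w_a^{-2},\]
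and this series converges. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:low}}\label{app:low}
We may take $x_0=0$. Put $d=\lfloor(r-9)/8\rfloor$ and $W=2^d$. By taking $K_0$ large, we may assume that $W$ exceeds any given universal constant and that $\ln W\geq r/20$. Fix $c_1,\dots,c_W\in\R^d$ with norms at most $2$ and pairwise distances at least $1$. They exist because the unit balls around a maximal such set cover the ball of radius $2$. Unused coordinates of $\R^r$ are ignored. The proof has six steps.

\medskip
\textbf{Step 1: A hidden path.} Let $N$ be odd with $5\leq N\leq W^{1/64}$, and let $q=W^{-7/4}$. Put $u_0=u_1=1$, and draw $u_2,\dots,u_{N+1}$ independently and uniformly from $[W]$. For $0\leq j\leq N$, form $X_j\subset[W]^2$ by including each pair independently with probability $q$ and then adding the \emph{planted} pair $(u_j,u_{j+1})$. Party $b\in\{0,1\}$ receives the sets $X_j$ with $j\equiv b\pmod2$. Write $X=(X_j)_j$, and let $u_{\rm ev}$ and $u_{\rm odd}$ collect the $u_j$ with even and odd $j$.

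A \emph{guess} consists of at most two pairs in $[N]\times[W]$. It is \emph{correct} if it contains $(j,u_j)$ for some $j>N/2$.

For $1\leq j\leq N$, let $\mathsf{In}_j$ be the set of second entries of $X_{j-1}$, and $\mathsf{Out}_j$ the set of first entries of $X_j$. For $v\in\mathsf{In}_j$, let $v^-$ be the least $v'$ with $(v',v)\in X_{j-1}$. For $v\in\mathsf{Out}_j$, let $v^+$ be the least $v'$ with $(v,v')\in X_j$. Call $(u,X)$ \emph{clean} if $\mathsf{In}_j\cap\mathsf{Out}_j=\{u_j\}$ and $u_j^\pm=u_{j\pm1}$ for all $1\leq j\leq N$. By a union bound,
\begin{equation}\label{clean}
\p(\text{not clean})\leq N\big(W(Wq)^2+2Wq\big)\leq3NW^{-1/2}\leq\tfrac14.
\end{equation}

\medskip
\textbf{Step 2: A correct guess discloses the path.}
\begin{lemma}\label{lem:path}
Consider a two-party protocol whose transcript $\Pi$ ends with a guess. Suppose that $I(X;\Pi)\leq W^{1/16}$ for every law of $X$, and that the guess is correct with probability at least $1/2$ under the law of Step 1. Then, under that law,
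\[I(u_{\rm ev};\Pi\mid u_{\rm odd})\geq\frac{N\ln W}{512}.\]
\end{lemma}
\textbf{Proof.} For $1\leq j\leq N+1$, let $\p_j$ be the law of $(u,X,\Pi)$ when $u$ is drawn as in Step 1 but only the pairs $(u_l,u_{l+1})$ with $l<j$ are planted. The true law is $\p=\p_{N+1}$. Under $\p_j$, the variables $u_{j+1},\dots,u_{N+1}$ are independent, uniform, and independent of $(u_{\leq j},X,\Pi)$. Given $u$, the law $\p_{j+1}$ is $\p_j$ conditioned on the event $(u_j,u_{j+1})\in X_j$, which has probability $q$. In particular, $\p\leq q^{-N}\p_j$.

\emph{(a) Removing unlikely bits.} Before sending the $h$-th bit, let the speaker send $M_h$ copies of it, each flipped independently with probability $1/3$. The new transcript determines the old one and, given the old one, is independent of $(u,X)$. So no mutual information changes, and we work with the new protocol.

Call $(u,\pi)$ \emph{regular} if each bit of $\pi$ has conditional probability at least $1/3$, given $u$ and the preceding bits, under every $\p_j$. The noisy copies always meet this requirement. If the $h$-th original bit violates it under $\p_j$, then the Bayes predictor of that bit errs. That predictor is at least as good as the majority of the copies, so this has $\p_j$-probability at most $e^{-M_h/18}$. Choose the $M_h$ so that $(N+1)q^{-N}\sum_he^{-M_h/18}\leq1/8$. Then $(u,\Pi)$ is regular with $\p$-probability at least $7/8$.

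\emph{(b) Lists.} For $1\leq j\leq N$, a pair $e\in[W]^2$ and a prefix $\pi$, put $Z_j(e,\pi)=\p_j(e\in X_j\mid u,\pi)/q$. By Bayes' rule,
\begin{equation}\label{bayes}
\p_{j+1}(\pi\mid u)=Z_j\big((u_j,u_{j+1}),\pi\big)\,\p_j(\pi\mid u).
\end{equation}
Given $u$, the inputs of the two parties are independent. Let $\chi(\pi)$ be the factor in \eqref{factor} of the party that owns $X_j$; it is a function of that party's input. Then
\[Z_j(e,\pi)=\frac{\E_j[\chi(\pi)\mathbf 1\{e\in X_j\}\mid u]}{q\,\E_j[\chi(\pi)\mid u]}.\]
We take this as the definition for all $\pi$, with $0/0=0$. The pair $(u_{j-1},u_j)$ belongs to the other party. Hence $Z_j(e,\pi)$ depends on $u$ only through $u_{<j}$.

Say that $v\in[W]$ is \emph{listed in layer $j$} at the first prefix with $Z_j((v,u_{j+1}),\pi)>(1+1/N)^2$. Let $\cL_j$ be the set of elements listed during the run. Let $\cL_j'$ consist of the first $\lfloor W^{7/8}\rfloor$ of them, or all if there are fewer, with ties broken by value. Both lists are functions of $(\Pi,u_{<j},u_{j+1})$.

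Under $\p_j$ and given $u$, the process $Z_j(e,\cdot)$ is a bounded nonnegative martingale that starts at $1$. The function $(\sqrt z-1)^2$ is convex, and $\KL(\mathrm{Ber}(qz)\|\mathrm{Ber}(q))\geq q(\sqrt z-1)^2$. Doob's maximal inequality gives
\[\p_j\Big(\sup_\pi Z_j(e,\pi)>(1+1/N)^2\Big)\leq\frac{N^2}q\,I_{\p_j}\big(\mathbf 1\{e\in X_j\};\Pi\mid u\big),\]
where the supremum is over the prefixes of $\Pi$. Under $\p_j$ these indicators are independent given $u$. So the informations on the right sum over $e$ to at most $I_{\p_j}(X;\Pi\mid u)\leq W^{1/16}$. Averaging over the independent uniform variable $u_{j+1}$ yields $\E_j|\cL_j|\leq N^2W^{1/16}/(qW)=N^2W^{13/16}$. By Markov's inequality,
\begin{equation}\label{overflow}
\p_j(\cL_j\neq\cL_j')\leq N^2W^{-1/16}.
\end{equation}

\emph{(c) Stopping.} Fix an even $j$ with $2\leq j\leq N/2$. Let $\Pi^*$ be the first prefix at which $u_l$ is listed in layer $l$ for some $l\in\{j,\dots,N\}$. If there is none, let $\Pi^*=\Pi$. One bit before the end of $\Pi^*$, all the factors $Z_l((u_l,u_{l+1}),\cdot)$ with $l\geq j$ are at most $(1+1/N)^2$. By \eqref{bayes}, every regular value $(u,\pi)$ of $(u,\Pi^*)$ satisfies
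\begin{equation}\label{compare}
\p(u,\pi)\leq3(1+1/N)^{2N}\p_l(u,\pi)\leq23\,\p_l(u,\pi),\qquad j\leq l\leq N,
\end{equation}
where the factor $3$ accounts for the last bit. The following events are determined by $(u,\Pi^*)$.
\begin{itemize}
\item No $u_l$ with $l\geq j$ is listed in its layer, and the guess is correct. This has $\p_j$-probability at most $2/W$, since every index above $N/2$ exceeds $j$.
\item For a given $l\geq j$, the element $u_l$ is listed in layer $l$ at $\Pi^*$, but $u_l\notin\cL_l'$. This has $\p_l$-probability at most $N^2W^{-1/16}$ by \eqref{overflow}.
\item For a given $l>j$, the element $u_l$ is listed in layer $l$ at $\Pi^*$, and $u_l\in\cL_l'$. This has $\p_j$-probability at most $W^{-1/8}$, since under $\p_j$ the uniform variable $u_l$ is independent of $(\Pi,u_{<l},u_{l+1})$.
\end{itemize}
If the guess is correct and none of these events occurs, then $u_j\in\cL_j'$. By (a) and \eqref{compare},
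\[\p(u_j\in\cL_j')\geq\tfrac12-\tfrac18-23\big(2W^{-1}+N^3W^{-1/16}+NW^{-1/8}\big)\geq\tfrac14.\]

\emph{(d) Summing.} Since $j+1$ is odd, $\cL_j'$ is a function of $(\Pi,u_{<j},u_{\rm odd})$. Conditioning on whether $u_j\in\cL_j'$ shows that the entropy of $u_j$ given these variables is at most $\ln2+(1-\frac1{32})\ln W$. Hence $I(u_j;\Pi\mid u_{<j},u_{\rm odd})\geq\frac1{64}\ln W$. There are $\lfloor N/4\rfloor\geq N/8$ such indices $j$, and the chain rule completes the proof. \hfill$\blacksquare$

\medskip
\textbf{Step 3: A smooth function that encodes the path.} The variable $x$ consists of a clock $t\in\R$, eight gates $s_j\in\R$ and eight registers $y_j\in\R^d$. Indices of gates and registers are read modulo $8$. The dimension is $8d+9\leq r$.

Let $S(a)=3a^2-2a^3$ on $[0,1]$, with $S=0$ to the left and $S=1$ to the right of this interval. For $v\in[W]$, put
\[\beta_v(y)=S(2-4\|y-c_v\|),\qquad\Phi_v(y)=\frac1{1+\|y-c_v\|^2}.\]
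Thus $\beta_v=1$ within distance $1/4$ of $c_v$, and the sets $\{\beta_v>0\}$ are disjoint.

Let $\bar t=\min\{\max\{t,1\},N\}$. For $1\leq j\leq N$, put $\omega_j(t)=S(3-|\bar t-j|)$. Put $\lambda_j(t)=S(1-|\bar t-j|/2)$ for odd $j$, and $\lambda_j=0$ for even $j$. These functions have Lipschitz derivatives, because $S'$ vanishes at the integers. Also $\sum_j\lambda_j=1$, because $S(a)+S(1-a)=1$. Define
\begin{align*}
\phi(t)&=40\big[t+(2-t)_+^2+(t-N-1)_+^2\big],\qquad h(t)=80\int_0^t\min\{a_+,1,(N+1-a)_+\}\,da,\\
G_j&=3-2\sum_{v\in\mathsf{In}_j}\beta_v(y_j)-2\sum_{v\in\mathsf{Out}_j}\beta_v(y_j),\\
\Psi_j&=\sum_{v\in\mathsf{In}_j}\beta_v(y_j)\Phi_{v^-}(y_{j-1})+\sum_{v\in\mathsf{Out}_j}\beta_v(y_j)\Phi_{v^+}(y_{j+1}).
\end{align*}
Then $-1\leq G_j\leq3$, $0\leq\Psi_j\leq2$ and $0\leq h\leq80N$. For a small universal constant $\zeta\leq1/100$, chosen below, put $\Lambda=13/\zeta$ and
\begin{align}\label{U}
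U(x)={}&\phi(t)-\omega_1(t)\Phi_1(y_1)+\frac\Lambda2\sum_{j=1}^8\big[\mathrm{dist}(s_j,[0,1])^2+(\|y_j\|-3)_+^2\big]\notag\\
&+\sum_{j=1}^N\omega_j(t)\sin(s_j)\,(4G_j-\Psi_j)+h(t)\sum_{j=1}^N\lambda_j(t)S(2s_j-1)\,G_j.
\end{align}
We call the three sums the \emph{barrier}, the \emph{slopes} and the \emph{walls}.

Each sum in $G_j$ and $\Psi_j$ is known to one party. Therefore
\begin{equation}\label{split}
U=U^{\rm p}+\sum_{b\in\{0,1\}}\big(U_b^{\rm s}+U_b^{\rm w}\big),
\end{equation}
where $U^{\rm p}$ does not depend on $X$, and $U_b^{\rm s},U_b^{\rm w}$ are the contributions of Party $b$ to the slopes and the walls. At any point, at most six indices $j$ and one bump per register contribute. Hence the following hold for every $X$:
\begin{itemize}
\item $U_b^{\rm s}$ and $\nabla U_b^{\rm s}$ are $K$-Lipschitz.
\item $U_b^{\rm w}$, $\nabla U_b^{\rm w}$ and $\nabla U^{\rm p}$ are $KN$-Lipschitz.
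\item $U_0^{\rm w}$ and $U_1^{\rm w}$ depend only on $Y=(\mathsf{In}_j,\mathsf{Out}_j)_{j\text{ odd}}$.
\end{itemize}

To a point $x$ we associate a guess. For each of the at most two indices $j$ with $\lambda_j(t)>0$, it contains $(j,v)$, where $c_v$ is nearest to $y_j$.
\begin{lemma}\label{lem:geo}
Let $(u,X)$ be clean, let $N$ exceed a universal constant, and let $U^*=\min U$. Then:

(i) $U(x)-U^*\leq KN\|\nabla U(x)\|^2$ for all $x$;

(ii) $U(0)-U^*\leq KN$;

(iii) $U(x)-U^*\geq N$ whenever the guess of $x$ is not correct.
\end{lemma}
\textbf{Proof.} The minimum exists because $U$ is coercive. Call an index $j$
\begin{itemize}
\item \emph{central} if $1\leq j\leq N$ and $|\bar t-j|\leq2$;
\item \emph{open} if it is central and $s_j>1/2$;
\item \emph{near} if $\beta_{u_j}(y_j)>1/2$, and \emph{locked} if $\|y_j-c_{u_j}\|\leq1/4$.
\end{itemize}
The central indices form an interval with at least three elements. They have $\omega_j=1$, and they include every $j$ for which $\lambda_j$ or $\lambda_j'$ is nonzero. By cleanness, for $1\leq j\leq N$,
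\begin{equation}\label{signs}
j\text{ not near}\ \Rightarrow\ G_j\geq1,\ \ 4G_j-\Psi_j\geq2;\qquad j\text{ locked}\ \Rightarrow\ G_j=-1,\ \ 4G_j-\Psi_j\leq-4.
\end{equation}
In all cases $|4G_j-\Psi_j|\leq12$. In (a)--(d) we consider a point with $\|\nabla U(x)\|\leq\zeta$.

\emph{(a) The gates.} If $\omega_j>0$, then
\[\partial_{s_j}U=\omega_j\cos(s_j)(4G_j-\Psi_j)+2h\lambda_jS'(2s_j-1)G_j+\Lambda\big[(s_j-1)_+-(-s_j)_+\big].\]
Outside $[0,1]$ the middle term vanishes. So $s_j\in[-\zeta,1+\zeta]$, which gives $\cos s_j\geq1/2$ and $\omega_j\sin s_j\geq-\zeta$.

If $j$ is not near and $s_j>0$, then $\partial_{s_j}U\geq\omega_j$ by \eqref{signs}, so $\omega_j\leq\zeta$. Thus an index that is not near has $|\omega_j\sin s_j|\leq\zeta$, and it has $s_j\leq0$ if it is central. In particular, open indices are near.

If $j$ is central and locked and $s_j\leq1$, then $\partial_{s_j}U\leq-2$, which is impossible. Thus central locked indices have $s_j>1$.

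\emph{(b) The registers.} We claim that $j$ is locked if $j-1$ or $j+1$ is open, or if $j=1$ and $t\leq3$. In either case $|\bar t-j|\leq3$. So the only nonvanishing terms of the slopes and walls that involve the register $y_j$ have index $l\in\{j-1,j,j+1\}$.

Suppose that $\varrho=\|y_j-c_{u_j}\|>1/4$. Differentiate $U$ with respect to $y_j$ in the direction $(y_j-c_{u_j})/\varrho$. The barrier and the term $-\omega_1\Phi_1(y_1)$ give nonnegative contributions.

If $l$ is not near, then by (a) its slope term contributes at least $-K\zeta$, and its wall term vanishes. If $l$ is near, then in a neighborhood of $x$,
\[G_l=3-4\beta_{u_l}(y_l),\qquad\Psi_l=\beta_{u_l}(y_l)\big[\Phi_{u_{l-1}}(y_{l-1})+\Phi_{u_{l+1}}(y_{l+1})\big].\]
Both $G_l$ and $-\Psi_l$ are nondecreasing in the chosen direction. The slope coefficient is at least $-\zeta$ and the wall coefficient is nonnegative. So the contribution is again at least $-K\zeta$. Here $K$ does not depend on $\zeta$.

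One contribution is bounded away from zero. If $\varrho\leq6$, the derivative of $-\Phi_{u_j}$ is $2\varrho/(1+\varrho^2)^2\geq1/120$. For an open neighbor of $j$, it is multiplied by at least $\frac12\sin\frac12>\frac15$. For $j=1$ and $t\leq3$, it is multiplied by $\omega_1=1$. If $\varrho>6$, then $\|y_j\|>4$ and the barrier contributes at least $\Lambda/3$. The directional derivative is therefore at least $1/600-K\zeta$. We fix $\zeta$ so small that this exceeds $\zeta$, which proves the claim.

By (a) and the claim, there are two cases. Either no index is open, and then $t>3$. Or all central indices and their neighbors are locked, and all central indices have $s_j>1$.

\emph{(c) The clock.} At most two of the $\omega_j'$ are nonzero, and $|\omega_j'|\leq3/2$. So the slopes and the term $-\omega_1\Phi_1$ contribute at most $38$ in absolute value to $\partial_tU$.

In the first case the walls contribute zero and $\phi'(t)\geq40$. Then $\partial_tU\geq2$, which is impossible. In the second case the walls contribute $-(h\sum_j\lambda_j)'=-h'$. Since $\phi'-h'\leq-40$ for $t\leq N$, we must have $t>N$.

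Hence $x$ lies in the convex set $\mathcal K$ on which $t\geq N$, the indices $N-3,\dots,N+1$ are locked, and $s_{N-2},s_{N-1},s_N\in[1,1+\zeta]$. In particular, every minimizer lies in $\mathcal K$.

\emph{(d) The end of the valley.} On $\mathcal K$, up to an additive constant, $U$ is the sum of
\[40\big(t-N-\tfrac12\big)^2+\sum_{j=N-2}^N\Big[\frac\Lambda2(s_j-1)^2-\sin(s_j)\big(4+\Phi_{u_{j-1}}(y_{j-1})+\Phi_{u_{j+1}}(y_{j+1})\big)\Big]\]
and the barrier terms of the remaining variables.

We have $\|\nabla\Phi_v\|\leq1$, and $\nabla^2\Phi_v\preceq-I_d$ within distance $1/4$ of $c_v$. In the Hessian of the displayed function, the gate block is therefore at least $\Lambda$ times the identity, the register block is at least $\sin1>0.8$ times the identity, and the mixed block has norm at most $2$. So this function is $\frac12$-strongly convex in its variables. Each remaining barrier term equals its squared gradient norm divided by $2\Lambda$. Comparing $x$ with a minimizer gives $U(x)-U^*\leq\|\nabla U(x)\|^2$.

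\emph{(e) Conclusion.} Since $\phi\geq0$, we have $U^*\geq-KN$. Also $U(0)\leq K$, which proves (ii).

Now let $x$ be arbitrary. If $t\notin[0,N+1]$, then $\partial_tU=\phi'(t)$. Hence $\phi(t)\leq KN+\|\nabla U(x)\|^2$ for all $x$. If $s_j\notin[0,1]$ or $\|y_j\|>3$, the walls have zero derivative in that variable, and the other terms outside the barrier have derivative at most $K$. Hence the barrier is at most $K(1+\|\nabla U(x)\|^2)$. It follows that
\[U(x)-U^*\leq KN+K\|\nabla U(x)\|^2.\]
This proves (i) when $\|\nabla U(x)\|>\zeta$, and (d) covers the other case.

For (iii), take $t=N$, all gates equal to $1$, $y_j=c_{u_j}$ for $N-3\leq j\leq N+1$, and the other registers equal to zero. This gives $U^*\leq\phi(N)-h(N)=-40N+40$. Suppose that the guess of $x$ is not correct. If $t\leq N/2+2$, then $\phi\geq40t_+$ and $h\leq80t_+$ give $U(x)\geq\phi(t)-h(t)-K\geq-20N-K$. If $t>N/2+2$, every $j$ with $\lambda_j(t)>0$ exceeds $N/2$ and is therefore not near. The walls are then nonnegative, and $U(x)\geq-K$. In both cases $U(x)-U^*\geq20N-K\geq N$. \hfill$\blacksquare$

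\medskip
\textbf{Step 4: Distributing the function over the samples.} Let $N$ be odd with $N_0\leq N\leq\nu^{-1/3}$, where the universal constant $N_0>4096$ is large enough for Lemma \ref{lem:geo}. By \eqref{range}, for large $K_0$ we have
\[N\leq nD\leq W^{1/64},\qquad n\rho D^2+4\ln W\leq W^{1/16}.\]
Put
\[\Gamma=\frac1{\sqrt{N\nu}}\geq N,\qquad m=\Big\lfloor\frac D{256\,\Gamma}\Big\rfloor=\Big\lfloor\frac1{256}\sqrt{\frac{Nr}{n\rho}}\Big\rfloor.\]
Then $1\leq m\leq D$ by \eqref{range}. Moreover, $D/m\leq512\,\Gamma$ and $n\rho m^2\leq N\ln W/1024$.

Divide the nodes into two groups of sizes $n_0,n_1\geq n/3$. Party $b$ simulates group $b$. The sample space of a node in group $b$ is the finite set of all functions $U_b^{\rm w}$ and $U_b^{\rm w}+\frac DmU_b^{\rm s}$, as $X$ varies. For constants $A,R>0$, its cost function is
\[\ell_i(x,\xi)=A\Big[U^{\rm p}(x/R)+\frac n{n_b}\,\xi(x/R)\Big].\]
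In the dataset $\cD(X)$, each node of group $b$ has $m$ samples equal to $U_b^{\rm w}+\frac DmU_b^{\rm s}$ and $D-m$ samples equal to $U_b^{\rm w}$. By \eqref{split}, $F(x)=A\,U(x/R)$.

By Step 3 and $\Gamma\geq N$, there is a universal $K_1\geq1$ with the following properties. Each $\nabla\ell_i(\cdot,\xi)$ is $K_1A\Gamma/R^2$-Lipschitz. The gradients of any two samples of a node differ by at most $K_1A\Gamma/R$. For clean inputs, $F(0)-F^*\leq K_1AN$, and $F$ satisfies the PL inequality with constant $A/(K_1NR^2)$. Choose
\[A=\frac1{K_1}\min\Big\{\frac BN,\frac{C^2}{\Gamma L}\Big\},\qquad R^2=\frac{K_1A\Gamma}L.\]
Then Assumption \ref{as:cost}(i) holds, every replacement of one sample is an adjacency, and clean inputs satisfy Assumption \ref{as:cost}(ii). They also satisfy Assumption \ref{as:pl} provided that $L/(K_1^2N\Gamma)\geq\mu$, that is,
\begin{equation}\label{Ncond}
N\leq\kappa^2\nu/K_1^4.
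\end{equation}

Run any $\rho$-zCDP protocol on $\cD(X)$. Recall that $I(X;\Pi)\leq\E\,\KL(\Pi_{\cD(X)}\|P)$ for every fixed law $P$. Taking for $P$ the law of the transcript on one fixed dataset, Lemma \ref{lem:kl} gives $I(X;\Pi)\leq n\rho D^2$ for every law of $X$.

Next, let $\cD^{\rm w}(Y)$ be the dataset in which all samples of group $b$ equal $U_b^{\rm w}$. It differs from $\cD(X)$ in at most $m$ samples per node. For odd $j$, planting adds only $u_j$ to $\mathsf{In}_j$ and $\mathsf{Out}_j$. Hence $(Y,u_{\rm odd})$ is independent of $u_{\rm ev}$, and
\[I(u_{\rm ev};\Pi\mid u_{\rm odd})\leq I(u_{\rm ev},X;\Pi\mid u_{\rm odd},Y)\leq\E\,\KL\big(\Pi_{\cD(X)}\|\Pi_{\cD^{\rm w}(Y)}\big)\leq n\rho m^2.\]

Let Node 1 append the guess of $\hat x/R$ to the transcript. A guess takes at most $W^4$ values, so both information bounds grow by at most $4\ln W$. The first remains at most $W^{1/16}$, and the second remains smaller than $N\ln W/512$. By Lemma \ref{lem:path}, the guess is correct with probability less than $1/2$.

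By \eqref{clean}, with probability at least $1/4$ the input is clean and the guess is not correct. By Lemma \ref{lem:geo}(iii) and averaging, some clean input satisfies
\begin{equation}\label{valley}
\E F(\hat x)-F^*\geq\frac{AN}4\geq c\min\Big\{B,\ \frac{C^2}LN^{3/2}\nu^{1/2}\Big\}.
\end{equation}

\medskip
\textbf{Step 5: The strongly convex term.} This is the usual packing argument. For $0<C'\leq C$, take
\[\ell_i(x,\xi)=\frac\mu2\|x\|^2-\frac{C'}4\langle\xi,x\rangle,\qquad\xi\in\{0,c_1,\dots,c_W\}\subset\R^r.\]
Let $v$ be uniform on $[W]$, and put $m=\lfloor D\sqrt\nu/256\rfloor$, which lies in $[1,D]$ by \eqref{range}. Node 1 holds only zeros. Every other node holds $m$ copies of $c_v$ and otherwise zeros. Then
\[F(x)-F^*=\frac\mu2\|x-ac_v\|^2,\qquad a=\frac{C'(n-1)m}{4\mu nD}.\]
Choose the largest $C'\leq C$ with $2\mu a^2\leq B$. Then Assumptions \ref{as:cost} and \ref{as:pl} hold.

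By \eqref{factor}, $\hat x$ is independent of $v$ given $\Pi$. By Lemma \ref{lem:kl}, $I(v;\hat x)\leq n\rho m^2\leq\frac14\ln W$. Fano's inequality shows that $\|\hat x-ac_v\|\geq a/2$ with probability at least $1/2$. For some $v$, therefore,
\begin{equation}\label{quad}
\E F(\hat x)-F^*\geq\frac{\mu a^2}{16}\geq c\min\Big\{B,\ \frac{C^2\nu}\mu\Big\}.
\end{equation}

\medskip
\textbf{Step 6: Combining the bounds.} Let $N^*=\min\{\kappa^2\nu/K_1^4,\ \nu^{-1/3}\}$.

If $N^*\geq N_0+2$, let $N$ be the largest odd integer not exceeding $N^*$. Then \eqref{Ncond} holds and $N^{3/2}\nu^{1/2}\geq c\min\{\kappa^3\nu^2,1\}$. Since $B\leq C^2/L$, the bound \eqref{valley} is at least $c\min\{B,C^2\kappa^2\nu^2/\mu\}$. Using whichever of \eqref{valley} and \eqref{quad} is larger proves \eqref{lowpl}.

If $N^*<N_0+2$, then $\kappa^2\nu\leq K$ or $\nu\geq c$. In the first case, $\kappa^2\nu^2\leq K\nu$. In the second case, $C^2\nu/\mu\geq cB$. Either way, \eqref{quad} alone gives \eqref{lowpl}. This proves part (i).

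For part (ii), apply part (i) with $\mu=L/\kappa$ for a freely chosen $\kappa\geq1$. The PL inequality gives
\[\E\|\nabla F(\hat x)\|^2\geq c\min\big\{LB/\kappa,\ C^2(\nu+\kappa^2\nu^2)\big\}.\]
The choice $\kappa=1$ gives $c\min\{LB,C^2\nu\}$, which proves \eqref{lownc} when $LB\leq C^2\nu$. Otherwise we may also choose $\kappa=(LB/(C^2\nu^2))^{1/3}\geq1$, which gives $c(LBC\nu)^{2/3}$. The larger of these two bounds proves \eqref{lownc}. \hfill$\blacksquare$

\end{document}
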